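# Arbitrarily Fast Multivariable Least-Squares MRAC for Any Vector Relative Degree and Unknown Control Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct least-squares model-reference adaptive controller (LS-MRAC) is developed for square minimum-phase linear plants of arbitrary known vector relative degree, with a known bound on the observability index. The leading principal minors of the high-frequency gain must be nonzero, but neither their signs nor any bounds on them are needed. The controller is smooth, uses only output feedback, and has an unnormalized parameter update. In the absence of disturbances, all signals are bounded and the tracking error tends to zero from every initial plant state. Its squared $\mathcal L_2$ norm is $O(1/g)$, where $g\ge1$ is the smallest initial adaptation gain. For uniform relative degree $\rho$, the error is bounded independently of $g$ and is $O((gt)^{-1/2}+g^{-\rho/(2\rho+1)})$ at time $t$. This also holds for unequal relative degrees, with $\rho$ the largest, if the channel gains are sufficiently separated. The orders $1/g$ and $g^{-\rho/(2\rho+1)}$ are sharp for this controller.

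**Index Terms.** Model-reference adaptive control, least squares, multivariable systems, high-order tuners, transient performance.

## I. Introduction

The classical theory of model reference adaptive control (MRAC) guarantees asymptotic tracking but says little about transients [1], [2]. Least-squares (LS) adaptation is a natural candidate for improving them, although it is harder than gradient adaptation to fit into a direct Lyapunov design.

Building on Costa's single-input design [3], Hsu, Costa, Lizarralde and Peixoto [4] obtained a direct LS-MRAC for multivariable (MIMO) plants. With adaptation gain $\gamma$ and initial covariance of order $\gamma$, their Theorem 1 gives stability and $\|e\|_2^2=O(\gamma^{-2})$ for the tracking error $e$. Their Theorem 2 states that $|e|=O(\gamma^{-1/2})$ after a time $O(\gamma^{-1})$. These results have four restrictions:

- The relative degree is uniformly one. The general case is posed in [4] as an open problem.
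- The signs of the leading principal minors of the high-frequency gain $K_p$ are known.
- The gain $\gamma$ exceeds a threshold that depends on $K_p$.
- The error model omits the response to initial conditions. The stated rates can fail when it is present (Example 1).

Some of these issues have been addressed in other settings. For single-input plants, Morse's high-order tuners [5] handle higher relative degree. Transient bounds for them appear in [6], [7], and Costa [8] combined them with LS-MRAC. Rodrigues and Oliveira [9] use a tuner with a projected gradient law of gain $g$. They obtain a residual $O(g^{-1/2})$ even under disturbances, given the sign of the high-frequency gain and parameter bounds, but their guaranteed decay rate saturates as $g$ grows. Asymptotic tracking with unknown control directions is achieved in [10], [11] and, by switching in the MIMO case, in [12]. The switching controller of [13] gives single-input plants an arbitrarily good transient, with tracking up to a prescribed tolerance.

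This paper removes all four restrictions with one algorithm. We know of no earlier direct MIMO LS-MRAC for arbitrary relative degree whose error can be made arbitrarily small from an unknown initial state. Our gain $g$ corresponds to the product $\gamma R(0)$ in [4], so the comparable choice is $g=\gamma^2$. At relative degree one we then obtain both rates of [4] for all initial plant states, and the residual improves to $O(\gamma^{-2/3})$ for $t\ge\gamma^{-2/3}$.

Several ingredients are borrowed:

- the control law that produces a static error model [3], [4], and the triangular parametrization [14], [15];
- the tuner [5], in the chain form also used in [9];
- the augmented error with a Nussbaum gain [10], [16], [1];
- the treatment of initial conditions as parameters, familiar from adaptive observers [17];
- the idea of data-dependent LS weights [18].

Two steps are new. First, a particular weight gives a Lyapunov estimate that is uniform in $g$ and uses no sign or bound of $K_p$. Second, the LS memory converts this estimate into a pointwise bound, without any stability analysis of the fast adaptation loop.

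Section II states the problem and derives an exact error equation. Section III contains the design and the two main theorems. Section IV gives two analytical examples and treats parameter convergence.

## II. Multivariable MRAC

Consider the plant and the reference model

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad L(s)y_m=r, \tag{1}$$

where $u,y,y_m,r\in\mathbb R^m$ and $s=d/dt$. The matrices $A,B,C$ and the state $x(0)$ are unknown. The input $r$ is bounded and piecewise continuous, and the initial state of the model is arbitrary. We want bounded signals and fast convergence of $e=y-y_m$ to zero.

Let $C_i$ be the $i$th row of $C$. We assume the following.

1. An upper bound $\nu$ on the observability index is known. That is, the rows of $C,\dots,CA^{\nu-1}$ span the rows of every $CA^j$.
2. The vector relative degree is known: $C_iA^jB=0$ for $j<\rho_i-1$, and the matrix $K_p$ with rows $C_iA^{\rho_i-1}B$ is nonsingular. The outputs are numbered so that $1\le\rho_1\le\dots\le\rho_m=:\rho$.
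3. The plant is minimum phase: $\begin{bmatrix}sI-A&-B\\ C&0\end{bmatrix}$ is nonsingular for $\operatorname{Re}s\ge0$.
4. The leading principal minors $\Delta_1,\dots,\Delta_m$ of $K_p$ are nonzero.

Fix $a>0$ and take $L(s)=\operatorname{diag}\{(s+a)^{\rho_i}\}$. Let $m_0$ be the number of indices with $\rho_i<\rho$, so that $m_0=0$ for uniform relative degree. Write $\mathcal F=1/(s+a)$. All filters start from the zero state. The regressor is

$$\omega=\operatorname{col}(\mathcal Fu,\dots,\mathcal F^{\nu-1}u,\ y,\mathcal Fy,\dots,\mathcal F^{\nu-1}y,\ r)\in\mathbb R^{2m\nu}.$$

We use repeatedly that a stable proper filter has finite $\mathcal L_2$ and $\mathcal L_\infty$ gains, and that a stable strictly proper filter maps $\mathcal L_2$ boundedly into $\mathcal L_\infty$.

### A. LDU factorization

By Assumption 4, $K_p=L_pD_pU_p$, with $L_p$ unit lower triangular, $U_p$ unit upper triangular and $D_p=\operatorname{diag}\{d_i\}$. Here $d_i=\Delta_i/\Delta_{i-1}\ne0$ and $\Delta_0=1$.

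The factor $U_p$ will be absorbed into the parameters. The factor $L_p$ couples each channel to the preceding ones through

$$n_i=-\sum_{j<i}(L_p^{-1})_{ij}\,\mathcal F^{\rho_i-\rho_j}e_j. \tag{2}$$

These filters are proper because the $\rho_i$ are ordered.

### B. Control parametrization

Define

$$\Omega_i=\operatorname{col}(\omega,u_{i+1},\dots,u_m),\qquad \chi_i(t)=e^{-at}\operatorname{col}(1,t,\dots,t^{\rho_i+\nu-2}),$$

$$\Xi_i=\operatorname{col}(\mathcal F^{\rho_i}\Omega_i,\ \chi_i). \tag{3}$$

The block $\chi_i$ makes the following error equation exact.

**Lemma 1.** There are constant vectors $\Theta_i^*$, depending on the plant and the initial states in (1) but not on $u$ or $r$, such that

$$e_i=d_i\big(\mathcal F^{\rho_i}u_i-\Xi_i^T\Theta_i^*\big)+n_i,\qquad t\ge0. \tag{4}$$

*Proof.* Let $W$ have rows $C_i(A+aI)^{\rho_i}$. Assumption 2 gives

$$L(s)e=Wx+K_pu-r. \tag{5}$$

In the sense of distributions, $s^jx=A^jx+\sum_{l<j}A^{j-1-l}Bs^lu$. By Assumption 1, the rows of $W(A+aI)^{\nu-1}$ are combinations of those of $CA^j$, $j<\nu$. Hence

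$$(s+a)^{\nu-1}Wx=P_1(s)u+P_2(s)y$$

for polynomial matrices with $\deg P_1\le\nu-2$ and $\deg P_2\le\nu-1$. Expanding them in powers of $s+a$ and using (5), we find a constant matrix $\theta^*$ such that

$$(s+a)^{\nu-1}\big[L(s)e-K_p(u-\theta^{*T}\omega)\big]=0,\qquad t>0. \tag{6}$$

The $i$th entry of $U_p(u-\theta^{*T}\omega)$ has the form $u_i-\Omega_i^T\theta_i^*$. After multiplication by $L_p^{-1}$, row $i$ of (6) therefore says that $(s+a)^{\rho_i+\nu-1}$ annihilates

$$e_i-n_i-d_i\mathcal F^{\rho_i}(u_i-\Omega_i^T\theta_i^*).$$

This function is thus a linear combination of the entries of $\chi_i$, which gives (4).

If the initial states vanish, extend all signals by zero to $t<0$. The annihilation then holds on $\mathbb R$, so the combination is zero. By superposition, its coefficients in the general case do not depend on $u$ or $r$. ∎

The next lemma expresses the minimum-phase property in the form we need.

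**Lemma 2.** We have

$$\mathcal F^\rho u=\varphi+\zeta,\qquad \zeta=H(s)e, \tag{7}$$

where $H$ is stable and proper, with $H(\infty)=K_p^{-1}\operatorname{diag}(0_{m_0},I_{m-m_0})$. The function $\varphi$ does not depend on $u$, and it is bounded together with its derivatives up to order $\rho$.

*Proof.* The matrix $A_c=A-BK_p^{-1}W$ is Hurwitz. Indeed, suppose $A_cv=s_0v$ with $v\neq0$ and $\operatorname{Re}s_0\ge0$. The plant trajectory $x=e^{s_0t}v$, $u=-K_p^{-1}Wx$ satisfies $L(s)y=0$. Hence $Cv=0$, contradicting Assumption 3.

Solving (5) for $u$ and substituting in (1) gives

$$u=G(s)[r+L(s)e]-K_p^{-1}We^{A_ct}x(0),$$

where $G(s)=K_p^{-1}-K_p^{-1}W(sI-A_c)^{-1}BK_p^{-1}$. Apply $\mathcal F^\rho$ and set $H=GL/(s+a)^\rho$. Then $\varphi$ equals $G\mathcal F^\rho r$ plus decaying exponential polynomials. These are determined by $x(0)$ and the values $e_j^{(l)}(0)$, $l<\rho_j$, none of which depends on $u$. ∎

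## III. Design procedure

Choose gains

$$g_1\ge\dots\ge g_m=:g\ge1. \tag{8}$$

They may all be equal. For each channel take

$$N_i(\psi)=\cos\ln(1+\psi).$$

If the sign of $d_i$ happens to be known, the constant $N_i=\operatorname{sign}d_i$ may be used instead. All results cover both choices.

Each channel has an LS estimate $\vartheta_i$ and a smoothed copy $\Theta_i$, generated by the tuner

$$\dot\vartheta_{i,j}=\mu_i(\vartheta_{i,j-1}-\vartheta_{i,j}),\quad 1\le j<\rho_i,\qquad \mu_i=g_i^2(1+|\Xi_i|^2), \tag{9}$$

with $\vartheta_{i,0}=\vartheta_i$ and $\Theta_i=\vartheta_{i,\rho_i-1}$. The control law is

$$u_i=(s+a)^{\rho_i}[\Xi_i^T\Theta_i]=\sum_{l=0}^{\rho_i}\binom{\rho_i}{l}\big[(s+a)^{\rho_i-l}\Xi_i\big]^T\Theta_i^{(l)}. \tag{10}$$

With two further scalar states $k_i,q_i$, put

$$\delta_i=\Xi_i^T(\Theta_i-\vartheta_i),\qquad \psi_i=q_i+\tfrac12k_i^2,\qquad \varepsilon_i=e_i-N_i(\psi_i)k_i\delta_i. \tag{11}$$

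The update laws are

$$\dot\vartheta_i=-N_i(\psi_i)\Gamma_i\Xi_i\varepsilon_i,\qquad \dot\Gamma_i=-\lambda_i\Gamma_i\Xi_i\Xi_i^T\Gamma_i,\qquad \lambda_i=(1+\psi_i)^{-2}, \tag{12}$$

$$\dot k_i=g_iN_i(\psi_i)\delta_i\varepsilon_i,\qquad \dot q_i=g_i\varepsilon_i^2. \tag{13}$$

Initially $\Gamma_i=g_iI$, $k_i=q_i=0$ and $\vartheta_{i,j}=\vartheta_i$. The entries of $\vartheta_i(0)$ that multiply $\chi_i$ are zero, and the others are arbitrary.

To see that (10) needs no differentiator, set $v_{i,j}=\dot\vartheta_{i,j}/\mu_i$ for $0\le j<\rho_i$. For $j\ge1$ we have $v_{i,j}=\vartheta_{i,j-1}-\vartheta_{i,j}$, and so

$$\dot v_{i,j}=\mu_i(v_{i,j-1}-v_{i,j}),\qquad v_{i,j}(0)=0,\qquad \Theta_i-\vartheta_i=-\sum_{j\ge1}v_{i,j}. \tag{14}$$

By induction on $l$,

$$\Theta_i^{(l)}=\sum_{j=1}^{l}p_{lj}\big(\mu_i,\dots,\mu_i^{(l-1)}\big)\,v_{i,\rho_i-j},\qquad 1\le l\le\rho_i, \tag{15}$$

where the $p_{lj}$ are fixed polynomials of degree at most $l$. Also,

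$$(s+a)^{\rho_i-l}\Xi_i=\operatorname{col}\big(\mathcal F^l\Omega_i,\ (s+a)^{\rho_i-l}\chi_i\big).$$

Hence $u_m,\dots,u_1$ can be computed in this order from $y$, $r$, $t$ and the controller states, with no algebraic loop. The closed-loop vector field is smooth in the state and piecewise continuous in time. It has a unique solution on a maximal interval $[0,T)$, on which all norms below are taken.

By (14), (15) and the choice of $\vartheta_i(0)$, the derivatives of $\Xi_i^T\Theta_i$ of orders $0,\dots,\rho_i-1$ vanish at $t=0$. Thus (10) and (4) give

$$\mathcal F^{\rho_i}u_i=\Xi_i^T\Theta_i,\qquad e_i=d_i(z_i+\delta_i)+n_i, \tag{16}$$

where $z_i=\Xi_i^T\tilde\vartheta_i$ and $\tilde\vartheta_i=\vartheta_i-\Theta_i^*$. Finally, (12) gives

$$\Gamma_i^{-1}(t)=g_i^{-1}I+\int_0^t\lambda_i\Xi_i\Xi_i^T\,d\tau,\qquad 0<\Gamma_i\le g_iI. \tag{17}$$

### A. Stability and fast convergence

From now on, $c$ denotes a positive constant that may change from line to line. It may depend on the plant, $a$, $\nu$, the initial states in (1), the $\vartheta_i(0)$ and $\|r\|_\infty$. **It never depends on the gains $g_i$, on $t$ or on $T$.**

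We first bound the error introduced by the tuner.

**Lemma 3.** For every positive, nonincreasing $C^1$ function $\alpha$ and every $t<T$,

$$\int_0^t\alpha\delta_i^2\le\rho^2\int_0^t\alpha\varepsilon_i^2,\qquad |\Theta_i(t)-\vartheta_i(t)|^2\le\rho^2\int_0^t\varepsilon_i^2.$$

*Proof.* Drop the index $i$. By (14),

$$\frac{d}{dt}\big(\alpha|v_j|^2\big)\le\alpha\mu\big(|v_{j-1}|^2-|v_j|^2\big).$$

By (12), (17) and $|N|\le1$, we have $\mu|v_0|^2=|\dot\vartheta|^2/\mu\le\varepsilon^2$. Induction on $j\geq1$ yields

$$\alpha(t)|v_j(t)|^2+\int_0^t\alpha\mu|v_j|^2\le\int_0^t\alpha\varepsilon^2. \tag{18}$$

Both claims follow from the last identity in (14), using $|\Xi|^2\le\mu$ for the first and $\alpha=1$ for the second. ∎

The main estimate comes from the function

$$2V_i(t)=g_i\tilde\vartheta_i^T\Gamma_i^{-1}\tilde\vartheta_i=|\tilde\vartheta_i(t)|^2+g_i\int_0^t\lambda_i(\tau)\big(\Xi_i^T(\tau)\tilde\vartheta_i(t)\big)^2d\tau, \tag{19}$$

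whose initial value is independent of the gains.

**Lemma 4.** For all $i$ and $t<T$,

$$\psi_i+|\vartheta_i|+|\Theta_i|\le c,\qquad \|e_i\|_2^2+\|\varepsilon_i\|_2^2+|\Theta_i-\vartheta_i|^2\le c/g_i, \tag{20}$$

$$\int_0^t\big(\Xi_i^T(\tau)\tilde\vartheta_i(t)\big)^2d\tau\le c/g_i. \tag{21}$$

*Proof.* We use induction on $i$. By (2), (8) and the claim for $j<i$, we have $g_i\|n_i\|_2^2\le c$. For $i=1$ this holds because $n_1=0$. Drop the index $i$, so that $g$ means $g_i$ in this proof.

Equations (11)–(13) give

$$\dot\psi=g\varepsilon e,\qquad \dot V=-gN\varepsilon z+\tfrac g2\lambda z^2.$$

Substitute $z=(e-n)/d-\delta$ in the first term of $\dot V$. With $\mathcal N(\psi)=\int_0^\psi N$, we obtain

$$\frac{d}{dt}\Big[V+\frac{\mathcal N(\psi)}d-k\Big]=\frac gdN\varepsilon n+\frac g2\lambda z^2. \tag{22}$$

We bound the integral of the right side in terms of $\psi(t)$. Since $q\le\psi$, the Cauchy–Schwarz inequality gives

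$$g\int_0^t|\varepsilon n|\le\sqrt{q(t)}\,\sqrt g\,\|n\|_2\le c\sqrt{\psi(t)}.$$

Next, $e=\varepsilon+Nk\delta$ implies $z^2\le c\,[n^2+\varepsilon^2+(1+k^2)\delta^2]$. The weight $\lambda$ satisfies

$$\lambda(1+k^2)\le\frac{1+2\psi}{(1+\psi)^2}\le\frac2{1+q}.$$

Lemma 3 with $\alpha=1/(1+q)$ therefore gives

$$g\int_0^t\lambda z^2\le c+c\int_0^t\frac{g\varepsilon^2}{1+q}=c+c\ln(1+q(t))\le c+c\sqrt{\psi(t)}.$$

Since $|k|\le\sqrt{2\psi}$, integration of (22) yields

$$V(t)+\frac{\mathcal N(\psi(t))}{d}\le c_0\big(1+\sqrt{\psi(t)}\big), \tag{23}$$

with $c_0$ independent of the gains.

There are arbitrarily large numbers $\Psi$ with $\mathcal N(\Psi)/d\ge\Psi/(2|d|)$. This is clear for $N=\operatorname{sign}d$. For the other choice,

$$2\mathcal N(\psi)=(1+\psi)\big[\cos\ln(1+\psi)+\sin\ln(1+\psi)\big]-1,$$

and we take $\Psi=e^{j\pi}-1$, with $j$ even if $d>0$ and odd if $d<0$.

Fix such a $\Psi$ with $\Psi/(2|d|)>c_0(1+\sqrt\Psi)$. Since $V\ge0$, inequality (23) excludes $\psi(t)=\Psi$. As $\psi$ is continuous and $\psi(0)=0$, we have $\psi<\Psi$ throughout.

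Consequently $q,|k|\le c$ and $\lambda\ge1/c$, and (23) gives $V\le c$. Now (19) gives $|\vartheta|\le c$ and (21). Finally $\|\varepsilon\|_2^2=\sup q/g\le c/g$, and the rest of (20) follows from Lemma 3 and $e=\varepsilon+Nk\delta$. ∎

Lemma 4 required no bound on the regressors. We establish one next, and record its dependence on the gains for later use. Put $b=(2\rho+3)^{m\rho}$.

**Lemma 5.** The signals $u$ and $y$ are bounded on $[0,T)$. Moreover,

$$\|\Xi_i\|_\infty+\|\dot\Xi_i\|_\infty\le c\,g_{i+1}^{\,b},\qquad i\le m_0. \tag{24}$$

*Proof.* Lemma 2 and $\|e\|_2\le c$ give $|\mathcal F^{\rho+1}u|+|\mathcal Fy|\le c$. We bound the signals $\mathcal F^lu_i$ one at a time, in the order

$$(l,i)=(\rho,m),\dots,(\rho,1),\ (\rho-1,m),\dots,(\rho-1,1),\ \dots,\ (0,m),\dots,(0,1).$$

Let $X\ge1$ bound those already treated. On reaching $(l,i)$ we have

$$|\mathcal F^{l'}\Omega_i|\le cX,\qquad l\le l'\le\rho. \tag{25}$$

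For $l\ge1$ this follows from the definition of $\Omega_i$. For $l=0$ we also need $|y|\le cX$. At that point level $l=1$ is complete, so $|\Xi_j|\le cX$ for every $j$. Then (16), (20), (2) and induction on $j$ give $|e_j|\le cX$, as required.

There are three cases.

- If $l>\rho_i$, apply $\mathcal F^{l-\rho_i}$ to (4). From (25) and $\|e_i-n_i\|_2\le c$ we get $|\mathcal F^lu_i|\le cX$.
- If $l=\rho_i$, the same bound follows from (16) and (20).
- If $l<\rho_i$, then $\mathcal F^lu_i=(s+a)^{\rho_i-l}[\Xi_i^T\Theta_i]$. By (25), the derivatives of $\Xi_i$ up to order $\rho_i-l$ are at most $cX$, and those of $\mu_i$ are at most $cg_i^2X^2$. By (18), $|v_{i,j}|\le c$ for $j\ge1$. The vector $v_{i,0}$ is needed only when $l=0$, and then $|v_{i,0}|\le|\varepsilon_i|\le cX$. Hence (15) gives $|\mathcal F^lu_i|\le c(g_iX)^{2\rho+2}$.

This proves that $u$ and $y$ are bounded.

Now let $i\le m_0$. On reaching $(\rho_i-1,i)$, inequality (25) bounds $\Xi_i$ and $\dot\Xi_i$ by $cX$. Every earlier step $(l,j)$ of the third kind has $j>i$: either $l=\rho_i-1$ and $j$ precedes $i$ in our order, or $\rho_j>l\ge\rho_i$. So these steps involve only gains $g_j\le g_{i+1}$.

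There are at most $m\rho$ such steps. Each replaces a bound $X\le cg_{i+1}^p$ by $X\le cg_{i+1}^{p'}$ with $p'+1\le(2\rho+3)(p+1)$. Starting from $p=0$ gives (24). ∎

**Theorem 1.** *Let Assumptions 1–4 hold, and apply the controller (9)–(13) with any gains satisfying (8). For all initial states of the plant and the model:*

*(a) The solution exists for all $t\ge0$, the input and all closed-loop states are bounded, and $e(t)\to0$. For each $i$, the estimates $\vartheta_i$ and $\Theta_i$ converge to a common limit.*

*(b) $\|e_i\|_2^2\le c/g_i$ for every $i$. In particular, $\|e\|_2^2\le c/g$.*

*Proof.* Assumption 3 makes $(C,A)$ detectable, so Lemma 5 implies that $x$ is bounded. The filter states are bounded as well. The remaining states are bounded by (17), (18) and (20). Hence $T=\infty$, and (b) is contained in (20). Since $e\in\mathcal L_2$ and $\dot e$ is bounded, $e\to0$.

Taking traces in (12) gives $\int_0^\infty\lambda_i|\Gamma_i\Xi_i|^2\le\operatorname{tr}\Gamma_i(0)$. As $\lambda_i\ge1/c$ and $\varepsilon_i\in\mathcal L_2$, we get $\dot\vartheta_i\in\mathcal L_1$, so $\vartheta_i$ converges. For $j\ge1$, the vector $v_{i,j}$ is in $\mathcal L_2$ by (18) and has a bounded derivative by (14). Thus $v_{i,j}\to0$ and $\Theta_i-\vartheta_i\to0$. ∎

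### B. Summary of the algorithm

**Table I.** The controller for channel $i$.

| Component | Definition | Equation |
|---|---|---|
| Regressor | $\Xi_i=\operatorname{col}(\mathcal F^{\rho_i}\Omega_i,\chi_i)$ | (3) |
| Tuner | $\rho_i-1$ first-order stages from $\vartheta_i$ to $\Theta_i$ | (9) |
| Control | $u_i=(s+a)^{\rho_i}[\Xi_i^T\Theta_i]$ | (10) |
| Tuning error | $\varepsilon_i=e_i-N_ik_i\delta_i$ | (11) |
| LS update | $\dot\vartheta_i=-N_i\Gamma_i\Xi_i\varepsilon_i$, $\ \dot\Gamma_i=-\lambda_i\Gamma_i\Xi_i\Xi_i^T\Gamma_i$ | (12) |
| Scalar states | $\dot k_i=g_iN_i\delta_i\varepsilon_i$, $\ \dot q_i=g_i\varepsilon_i^2$ | (13) |

**Remark 1.** If $\rho=1$, there is no tuner, $\delta_i=k_i=0$ and $\varepsilon_i=e_i$. With known signs and $\Gamma_i=\gamma R_i$, Table I is then the algorithm of [4] with two changes. The regressor contains $\chi_i$, and the constant weight $1/\gamma$ in the law for $\Gamma_i$ is replaced by $\lambda_i$. The first change accounts for the initial state, and the second removes the gain threshold.

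**Remark 2.** Assumption 4 can be arranged with probability one. Put $u=Q\bar u$ with a constant matrix $Q$. Each leading minor of $K_pQ$ is a polynomial in $Q$ that is nonzero at $Q=K_p^{-1}$. So almost every $Q$ is suitable, and the constants $c$ then depend on $Q$.

### C. Convergence analysis

An $\mathcal L_2$ bound alone permits tall, narrow bursts, and $\dot e$ is not bounded uniformly in the gains. We therefore use (21), which says that the *current* estimate fits all *past* data. With the estimate frozen, the fitting error is as smooth as the regressor, however fast the adaptation has been. The following standard interpolation inequality then applies.

**Lemma 6.** Let $f:[0,t]\to\mathbb R$, and suppose $f^{(n-1)}$ is Lipschitz with constant $K$. For $0<h\le t$,

$$|f(t)|\le c_n\big(h^{-1/2}\|f\|_{\mathcal L_2(0,t)}+Kh^n\big),$$

where $c_n$ depends only on $n$.

*Proof.* Let $p$ be the Taylor polynomial of $f$ at $t$ of degree $n-1$. Then $p(t)=f(t)$ and $|f-p|\le Kh^n$ on $[t-h,t]$. Equivalence of norms on polynomials and rescaling give $|p(t)|\le c_nh^{-1/2}\|p\|_{\mathcal L_2(t-h,t)}$. The triangle inequality completes the proof. ∎

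**Theorem 2 (Pointwise convergence).** *In the setting of Theorem 1, suppose also that*

$$g_i\ge g_{i+1}^{\,2b+1}\quad\text{whenever }\rho_i<\rho. \tag{26}$$

*This condition is void for uniform relative degree. Then, for all $t>0$,*

$$|e(t)|\le c\,\beta(t),\qquad \beta(t)=\min\{1,(gt)^{-1/2}\}+g^{-\rho/(2\rho+1)}. \tag{27}$$

*In particular, the peak error is bounded independently of the gains, and $e\to0$ uniformly on every interval $[t_0,\infty)$, $t_0>0$, as $g\to\infty$.*

*Proof.* Fix $t>0$ and note that $g^{-1/2}\le\beta(t)$.

*Step 1: channels with $\rho_i=\rho$.* Let $i>m_0$. Define $\Phi_i$ by replacing $\mathcal F^\rho u$ with $\varphi$, and $y$ with $y_m$, in $\Xi_i$. By Lemma 2, $\Phi_i$ is independent of the controller, and it is bounded together with its derivatives up to order $\rho$.

Put $\tilde\Xi_i=\Xi_i-\Phi_i$. Each nonzero entry of $\tilde\Xi_i$ is either some $\zeta_j$ with $j>i$, or the output of a stable strictly proper filter driven by $e$. Theorem 1(b) gives

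$$\|\zeta\|_2+\|\tilde\Xi_i\|_2\le cg^{-1/2},\qquad |\tilde\Xi_i(t)|\le cg^{-1/2}+\sum_{j>i}|\zeta_j(t)|. \tag{28}$$

Freeze the estimate at time $t$ and consider

$$f_i(\tau)=\Phi_i^T(\tau)\vartheta_i(t)-\varphi_i(\tau),\qquad 0\le\tau\le t.$$

By (20), $f_i$ and its derivatives up to order $\rho$ are bounded by $c$. By (4) and (7),

$$f_i(\tau)=\Xi_i^T(\tau)\tilde\vartheta_i(t)-\frac{e_i(\tau)-n_i(\tau)}{d_i}-\tilde\Xi_i^T(\tau)\vartheta_i(t)+\zeta_i(\tau).$$

Hence (20), (21) and (28) imply

$$\|f_i\|_{\mathcal L_2(0,t)}\le cg^{-1/2}. \tag{29}$$

Apply Lemma 6 with $n=\rho$ and $h=\min\{t,g^{-1/(2\rho+1)}\}$. Together with $|f_i|\le c$, it gives $|f_i(t)|\le c\beta(t)$.

At time $t$, equations (7) and (16) give

$$\zeta_i=f_i(t)+\Phi_i^T(\Theta_i-\vartheta_i)+\tilde\Xi_i^T\Theta_i.$$

By (20) and (28), $|\zeta_i(t)|\le c\beta(t)+c\sum_{j>i}|\zeta_j(t)|$. Downward induction from $i=m$ yields $|\zeta_i(t)|\le c\beta(t)$ for all $i>m_0$.

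Since $H-H(\infty)$ is strictly proper, $|\zeta-H(\infty)e|\le cg^{-1/2}$. Up to this error, the last $m-m_0$ entries of $\zeta$ equal the trailing principal block of $K_p^{-1}$ times the last $m-m_0$ entries of $e$. By Jacobi's identity for complementary minors, that block has determinant $\Delta_{m_0}/\Delta_m\ne0$. Thus $|e_i(t)|\le c\beta(t)$ for $i>m_0$.

*Step 2: channels with $\rho_i<\rho$.* Let $i\le m_0$, $\bar g=g_{i+1}\ge g$ and $h=\bar g^{-b-1}$. Consider $f(\tau)=\Xi_i^T(\tau)\tilde\vartheta_i(t)$. It satisfies $f(t)=z_i(t)$ and $|f(0)|\le c$, and by (24) it has Lipschitz constant $c\bar g^{\,b}$.

If $t<h$, then $|z_i(t)|\le c\le c\beta(t)$, because $gt\le1$. If $t\ge h$, then Lemma 6 with $n=1$, (21) and (26) give

$$|z_i(t)|\le c\big[(g_ih)^{-1/2}+\bar g^{\,b}h\big]\le c/\bar g\le c\beta(t).$$

Also, $|\delta_i|\le c\bar g^{\,b}g_i^{-1/2}\le cg^{-1/2}$ by (20), (24) and (26).

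In (2), the terms with $\rho_j<\rho_i$ are at most $c\|e_j\|_2\le cg^{-1/2}$. The others are constant multiples of $e_j(t)$ with $j<i$. Equation (16) and induction on $i$ now give $|e_i(t)|\le c\beta(t)$. ∎

**Remark 3.** The control is bounded for each choice of gains, but not uniformly in them. This is unavoidable: an initial error cannot be removed arbitrarily fast by uniformly bounded inputs. The exponent in (26) is only sufficient and has not been optimized.

## IV. Examples

Both examples are analytical. The first shows why the initial state must be accounted for, and the second shows that our rates are attained.

**Example 1.** Apply the algorithm of [4] to $\dot y=-ay+u$, with $y(0)=1$, $r=y_m=0$, zero initial filters and parameters, and $R(0)=\gamma I$, $\gamma\ge1$. The components associated with $y$ satisfy

$$\dot\Xi=-a\Xi+y,\qquad \dot\Theta=-\gamma R\,\Xi y,\qquad \dot y=(-a+\Theta-\gamma R\,\Xi^2)y,\qquad 0<R\le\gamma.$$

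We obtain successively $y>0$, $\Xi\ge0$, $\Theta\le0$, $y\le1$, $\Xi\le t$ and $\Theta\ge-\gamma^2t^2/2$. Therefore

$$e(t)=y(t)\ge\exp(-at-\gamma^2t^3/2).$$

So $\|e\|_2^2\ge\exp(-2a-1)\,\gamma^{-2/3}$, and the error at times $O(\gamma^{-1})$ tends to $1$ as $\gamma\to\infty$. With the same initial adaptation gain $g=\gamma^2$, our controller gives $\|e\|_2^2=O(\gamma^{-2})$ and $|e(t)|=O(\gamma^{-1/2})$ for $t\ge1/\gamma$.

**Example 2.** Take $m=1$, $y=\mathcal F^\rho u$, $\nu=\rho$, $N=1$, $\vartheta(0)=0$ and zero initial states. Let $r$ be a unit step applied at $t=1$. On $[0,1)$ the signals $u,y,\vartheta,\psi$ vanish. Since $\int_0^1\chi\chi^T>0$, equation (17) gives $\Gamma(t)\le\operatorname{diag}(gI,cI)$ for $t\ge1$, with blocks as in (3).

Put $h=(\sigma/g)^{1/(2\rho+1)}$, where $0<\sigma\le1$. The constants $c$ below do not depend on $\sigma$. The entries of $\mathcal F^\rho\omega$ are $y_m$ and signals $\mathcal F^jy$ with $j\ge1$. By Theorem 1(b), they are at most $c(h^\rho+g^{-1/2})$ on $[1,1+h]$. Hence

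$$|\Xi^T(t)\Gamma(\tau)\Xi(\tau)|\le c(gh^{2\rho}+1),\qquad 1\le\tau\le t\le1+h.$$

By (20), $\int_1^{1+h}|\varepsilon|\le c\sqrt{h/g}$, and $|\delta|\le cg^{-1/2}$ on this interval. Since $y=\Xi^T\vartheta+\delta$, integration of (12) gives

$$|y(t)|\le c(gh^{2\rho}+1)\sqrt{h/g}+cg^{-1/2}\le c\big(\sqrt\sigma\,h^\rho+g^{-1/2}\big).$$

On the other hand, $y_m\ge\exp(-a)(h/2)^\rho/\rho!$ on $[1+h/2,1+h]$. Fix $\sigma$ small enough. For all large $g$ we then have $|e|\ge y_m/2$ on that interval, so

$$\sup_{t\ge1}|e(t)|\ge c'g^{-\rho/(2\rho+1)},\qquad \|e\|_2^2\ge c'/g$$

for some $c'>0$ independent of $g$. For every $\rho$, the order in Theorem 1(b) and the residual order in Theorem 2 are thus sharp for this controller.

### A. Parameter convergence

Under exact matching, $u=\theta^{*T}\omega$ up to decaying terms, so $\Omega_i$ has redundant entries for $i<m$. The meaningful quantity to identify is therefore the resulting gain from $\omega$ to $u$.

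Assume uniform relative degree and write $\chi$ for the common vector $\chi_i$. Let row $i$ of $\hat B$ contain the coefficients of $\omega$ in $\vartheta_i$. Let $\hat U$ be unit upper triangular, with $-\hat U_{ij}$ the coefficient of $u_j$ in $\vartheta_i$ for $j>i$. Define $\hat\theta^T=\hat U^{-1}\hat B$. Let $\xi$ be the block of $\Phi_i$ that corresponds to $\mathcal F^\rho\omega$. This model regressor does not depend on the controller.

**Corollary 1.** *In the setting of Theorem 1, suppose that the relative degree is uniform and that $\int_0^t\xi\xi^T\ge\sigma tI$ for some $\sigma>0$ and all large $t$. The latter holds if $\xi$ is persistently exciting. Then there is a time $t_1$, independent of the gains, such that*

$$|\hat\theta(t)-\theta^*|\le c\,(\sigma gt)^{-1/2},\qquad t\ge t_1.$$

*Proof.* By (6), $\mathcal F^\rho u=\theta^{*T}\mathcal F^\rho\omega+K_p^{-1}e+M_0\chi$ for a constant matrix $M_0$. With (28), this gives

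$$\|\varphi-\theta^{*T}\xi-M_0\chi\|_2\le cg^{-1/2}.$$

Stack the functions $f_i$ of (29) and multiply by $\hat U^{-1}(t)$, which is bounded by (20). The result is $\hat\theta^T(t)\xi+M_1\chi-\varphi$, with $M_1$ independent of $\tau$. Adding the two estimates, we get

$$\big\|(\hat\theta(t)-\theta^*)^T\xi+(M_1-M_0)\chi\big\|^2_{\mathcal L_2(0,t)}\le c/g.$$

Let $c_1=\int_0^\infty|\xi||\chi|<\infty$, and let $c_2>0$ be the least eigenvalue of $\int_0^1\chi\chi^T$. For all large $t$ and all vectors $p,p'$,

$$\int_0^t(\xi^Tp+\chi^Tp')^2\ge\sigma t|p|^2-2c_1|p||p'|+c_2|p'|^2\ge(\sigma t-c_1^2/c_2)|p|^2.$$

Apply this to each row, for $t$ so large that also $\sigma t\ge2c_1^2/c_2$. ∎

## V. Conclusion

The direct LS-MRAC of [4] has been extended to square minimum-phase plants of any known vector relative degree, which answers the question raised there for this class. Given an observability bound and nonzero leading minors, the design needs no signs or bounds for the high-frequency gain. It makes the $\mathcal L_2$ tracking error arbitrarily small from every initial plant state. The pointwise error also becomes arbitrarily small arbitrarily soon, with a peak bounded independently of the gains, provided (26) holds when the relative degrees differ. Whether (26) can be dropped remains open. Measurement noise, unmodeled dynamics and input saturation have not been considered.
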